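\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Problem}
\newtheorem*{remark*}{Remark}

\title{\LARGE \bf Global Sensitivity of the Linear Assignment Problem:\\
A Short Proof by Nested Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
How far can all the weights of a linear assignment problem move at once before
the optimal assignment is lost? Michael, Wood, Manzie, and Shames gave an
interval for each weight, together with a recursion that enlarges these
intervals until, in the limit, none can be enlarged further. We give a short,
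self-contained proof of their result. The recursion generates nested, shrinking
boxes, and its convergence and the maximality of its limit both follow from the
nesting. The proof does not need a unique optimum, and it yields the convergence
rate $(1-\frac{1}{2N})^k$ for $N$ tasks.
\end{abstract}

\section{Introduction}

A team of agents usually divides its tasks using costs that have been measured
or estimated. In the linear assignment problem (LAP), these costs are the edge
weights of a bipartite graph, and a matching of least total weight is sought.
Since every weight may be in error, it is useful to have an interval for each
one within which the chosen matching is certain to stay optimal.

Much of the earlier work varies only part of the data: a single weight in
\cite{kindervater,lin2003}, or the weights at one vertex in
\cite{lin2007,liu2011}. A common bound for all weights, the stability radius, is
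studied in \cite{sotskov,friedlander}, and the total change that a set of weights
can absorb is studied in \cite{jager}. For linear programs, simultaneous and
independent variations are treated in \cite{wendell}, and maximal intervals for
linear systems are computed in \cite{hladik}.

We focus on the result of Michael, Wood, Manzie, and Shames \cite{mwms}, which
has three parts. A perturbation that preserves the optimum extends to a product
of intervals of such perturbations. One such perturbation is obtained by
dividing the single-edge sensitivities by $2N$, where $N$ is the number of
tasks. Finally, repeating this step converges to a \emph{critical} perturbation,
whose intervals cannot be widened. We prove all three parts, under their
original labels of Theorem~\ref{thm:interval} and Propositions~\ref{prop:step}
and~\ref{prop:critical}. No result from the literature is used in the proofs.

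Closest to our method is work on packing problems. After a change of signs, the
step in \cite{mwms} is a fixed-denominator version of the ``safe'' rule of
Papadimitriou and Yannakakis \cite{py}. Khuller, Vishkin, and Young \cite{kvy}
iterate a rule of this kind, removing nearly tight constraints as they go, and
analyze it with a logarithmic potential. The observation that the constraint
limiting a variable loses a definite fraction of its slack appears in the proof
of their Lemma~4. It also underlies \eqref{eq:shrink} below, although we need no
potential. A maximal packing can instead be found by raising one variable at a
time \cite{bye}, but this says nothing about the recursion of \cite{mwms}.

Our contribution is a simpler proof. The change of signs, familiar from the
study of stability radii \cite{sotskov,friedlander}, makes
Theorem~\ref{thm:interval} immediate. It also reduces
Proposition~\ref{prop:step} to one line, which is the estimate of \cite{mwms}
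without its case distinctions. For Proposition~\ref{prop:critical} we argue
differently. The only earlier proof we know, that of \cite{mwms}, shows that the
iterates are monotone, bounds them separately, and infers that the sensitivities
tend to zero. It then relies on continuity of the sensitivities and on a
characterization of criticality by their vanishing. Here a single inclusion
between boxes replaces the separate bound, the continuity argument, and the
characterization, and it gives a rate as well.

Section~\ref{sec:form} fixes the notation. Sections~\ref{sec:interval},
\ref{sec:step}, and~\ref{sec:critical} prove the three parts in turn.
Section~\ref{sec:guidance} applies the rate to vehicle guidance, and
Section~\ref{sec:conclusion} closes the paper.

\section{Problem Formulation}\label{sec:form}

Let $\mathcal{G}$ be a finite bipartite graph with agents $\mathcal{V}_A$, tasks
$\mathcal{V}_T$, edges $\mathcal{E}\subseteq\mathcal{V}_A\times\mathcal{V}_T$,
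and real weights $\mathcal{W}=(w_e)_{e\in\mathcal{E}}$. Put
$N=|\mathcal{V}_T|\geq1$. An \emph{assignment} is a set
$\Pi\subseteq\mathcal{E}$ that meets each task exactly once and each agent at
most once, so $|\Pi|=N$. Its cost is $f(\mathcal{W},\Pi)=\sum_{e\in\Pi}w_e$. Fix
an assignment $\Pi^*$ of least cost. It need not be unique.

\begin{definition}[\cite{mwms}]
A perturbation $\Delta=(\delta_e)_{e\in\mathcal{E}}$ is \emph{allowable} if
$\Pi^*$ also has least cost for the weights $\mathcal{W}+\Delta$.
\end{definition}

We measure each perturbation in the direction that is unfavorable to $\Pi^*$, by
setting
\begin{equation*}
x_e=\sigma_e\delta_e,\qquad
\sigma_e=\begin{cases}+1 & \text{if } e\in\Pi^*,\\
-1 & \text{if } e\notin\Pi^*.\end{cases}
\end{equation*}
We call $x$ allowable when the corresponding $\Delta$ is. Inequalities between
vectors are read coordinatewise.

Let $D_\Pi$ be the set of edges in exactly one of $\Pi$ and $\Pi^*$, so that
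$|D_\Pi|\leq 2N$. The \emph{margin} of $\Pi$ is its excess cost after the
perturbation. Since the common edges cancel,
\begin{align}
m_\Pi(x)&:=f(\mathcal{W}+\Delta,\Pi)-f(\mathcal{W}+\Delta,\Pi^*)\nonumber\\
&\phantom{:}=m_\Pi(0)-\sum_{e\in D_\Pi}x_e.\label{eq:margin}
\end{align}
Thus $x$ is allowable exactly when $m_\Pi(x)\geq0$ for every $\Pi$. In
particular, the allowable vectors form a closed set containing $0$.

\begin{problem*}
Find a maximal product of intervals, one per edge, that contains $0$ and
consists of allowable perturbations.
\end{problem*}

\section{Interval Bound}\label{sec:interval}

One allowable perturbation provides a half-line for every edge.

\begin{theorem}\label{thm:interval}
Suppose that $\Delta$ is allowable, that $\delta'_e\leq\delta_e$ for
$e\in\Pi^*$, and that $\delta'_e\geq\delta_e$ for $e\notin\Pi^*$. Then
$\Delta'=(\delta'_e)_{e\in\mathcal{E}}$ is allowable.
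\end{theorem}

\begin{proof}
The inequalities say that $x'\leq x$. By \eqref{eq:margin},
$m_\Pi(x')\geq m_\Pi(x)\geq0$ for every $\Pi$.
\end{proof}

\begin{example}\label{ex:running}
The running example of \cite{mwms} has the weights
\begin{equation*}
\begin{bmatrix}91&33&15\\5&86&92\\85&9&42\end{bmatrix}.
\end{equation*}
Writing $ij$ for the edge $(i,j)$, we have $\Pi^*=\{13,21,32\}$. The five other
assignments give the conditions
\begin{align*}
x_{12}+x_{13}+x_{32}+x_{33}&\leq51,\\
x_{21}+x_{22}+x_{31}+x_{32}&\leq157,\\
x_{11}+x_{13}+x_{21}+x_{23}&\leq163,\\
x_{12}+x_{23}+x_{31}+x_{13}+x_{21}+x_{32}&\leq181,\\
x_{11}+x_{22}+x_{33}+x_{13}+x_{21}+x_{32}&\leq190.
\end{align*}
Each continues to hold when coordinates are lowered.
\end{example}

\section{Construction of Allowable Perturbation}\label{sec:step}

For allowable $x$, define
\begin{equation}\label{eq:t}
t_e(x)=\min\{m_\Pi(x)\mid \Pi \text{ satisfies } e\in D_\Pi\}\geq0.
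\end{equation}
This is the least extra cost of blocking $e$ if $e\in\Pi^*$, or of forcing $e$
if $e\notin\Pi^*$. The \emph{element-wise sensitivity} of \cite{mwms}, for the
weights $\mathcal{W}+\Delta$, is by definition $s_e=\sigma_et_e(x)$.

That definition presupposes that every edge lies in some $D_\Pi$, and we assume
the same. Nothing is lost: any other edge is absent from \eqref{eq:margin}, so
it may be given the interval $\mathbb{R}$ and omitted from $x$ and $t$.

\begin{prop}\label{prop:step}
If $x$ is allowable, then so is $x+\frac{1}{2N}t(x)$. In particular, with $s_e$
the sensitivities of $\mathcal{W}$, the perturbation $\delta_e=\frac{s_e}{2N}$
is allowable.
\end{prop}

\begin{proof}
By \eqref{eq:margin} and \eqref{eq:t}, the step lowers the margin of each $\Pi$
by
\begin{equation*}
\frac{1}{2N}\sum_{e\in D_\Pi}t_e(x)\leq\frac{|D_\Pi|}{2N}\,m_\Pi(x)\leq m_\Pi(x).
\end{equation*}
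The second claim is the case $x=0$.
\end{proof}

\begin{example}
In Example~\ref{ex:running},
\begin{equation*}
t(0)=\begin{bmatrix}163&51&51\\157&157&163\\157&51&51\end{bmatrix}.
\end{equation*}
At $x=t(0)/6$ the five margins are $17$, $70$, $74$, $76$, and $85$, so there is
room to go further.
\end{example}

\section{Critical Perturbation}\label{sec:critical}

The intervals of Theorem~\ref{thm:interval} are maximal when none of their
finite endpoints can be moved outward.

\begin{definition}\label{def:critical}
An allowable $x$, or the corresponding $\Delta$, is \emph{critical} if the only
allowable $y\geq x$ is $x$ itself.
\end{definition}

This is \cite[Definition~2]{mwms} in its strongest reading, which excludes an
increase in even one coordinate. In our notation, \cite[Algorithm~1]{mwms} is
the recursion
\begin{equation}\label{eq:recursion}
x^0=0,\qquad x^{k+1}=x^k+\frac{1}{2N}\,t(x^k).
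\end{equation}
Every iterate is allowable by Proposition~\ref{prop:step}. The algorithm stops
if $t(x^k)=0$, in which case the sequence is constant from then on.

\begin{prop}\label{prop:critical}
The sequence \eqref{eq:recursion} converges to a critical perturbation
$x^\infty$, and $t(x^\infty)=0$. Moreover, for every $k\geq0$,
\begin{equation}\label{eq:rate}
0\leq x^\infty-x^k\leq t(x^k)\leq\Big(1-\frac{1}{2N}\Big)^k t(0).
\end{equation}
\end{prop}

\begin{proof}
Attach to each allowable $x$ the box
\begin{equation*}
B(x)=\{z\mid x\leq z\leq x+t(x)\}.
\end{equation*}
By \eqref{eq:margin} and \eqref{eq:t}, its upper corner has coordinates
\begin{equation*}
x_e+t_e(x)=\min_{\Pi:\,e\in D_\Pi}
\Big(m_\Pi(0)-\sum_{d\in D_\Pi\setminus\{e\}}x_d\Big),
\end{equation*}
which are non-increasing in $x$. Hence, for allowable $x$ and $y$,
\begin{equation}\label{eq:nest}
x\leq y\quad\Longrightarrow\quad B(y)\subseteq B(x).
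\end{equation}

The boxes $B(x^k)$ are therefore nested. Each step moves the lower corner a
fraction $\frac{1}{2N}$ of the way to the upper corner, so their side lengths
satisfy
\begin{equation}\label{eq:shrink}
t(x^{k+1})\leq\Big(1-\frac{1}{2N}\Big)\,t(x^k).
\end{equation}
These closed boxes thus shrink to a single point $x^\infty$, and
\eqref{eq:rate} holds. As the limit of the allowable vectors $x^k$, this point
is allowable.

Let $y\geq x^\infty$ be allowable. By \eqref{eq:nest}, $B(y)$ lies in every
$B(x^k)$, so $B(y)=\{x^\infty\}$. That is, $y=x^\infty$ and $t(y)=0$.
\end{proof}

\begin{example}
The limit need not be reached in finitely many steps. Take one task and three
agents with weights $0$, $1$, and $3$. The conditions are $x_1+x_2\leq1$ and
$x_1+x_3\leq3$, and for $k\geq1$,
\begin{equation*}
x^k=\big(\tfrac12,\tfrac12,\tfrac52-2^{1-k}\big),\qquad
t(x^k)=\big(0,0,2^{1-k}\big).
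\end{equation*}
Here \eqref{eq:shrink} is an equality for every $k\geq1$.
\end{example}

\begin{remark*}
The values printed in Table~III of the arXiv version of \cite{mwms} leave the
margins $17$, $43.5$, $45.5$, $48.5$, and $57.5$ in Example~\ref{ex:running}.
They are allowable but not critical, and so are not the limit of
\eqref{eq:recursion}.
\end{remark*}

\section{Multi-Vehicle Guidance}\label{sec:guidance}

In \cite{mwms}, the intervals are used to stop vehicles from repeatedly
exchanging targets in response to noise. Suppose that $\mathcal{W}$ consists of
measured distances, and that each $w_e$ is within $\bar\epsilon_e$ of its true
value. If $\bar\epsilon\leq x^\infty$, then Theorem~\ref{thm:interval} shows
that $\Pi^*$ is optimal for the true distances.

Only finitely many iterates can be computed, but the test
$\bar\epsilon\leq x^k$ gives the same guarantee, and \eqref{eq:rate} tells us
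how large $k$ must be. Suppose that $\bar\epsilon_e+\eta\leq x^\infty_e$ for all
$e$ and some $\eta>0$, and put $T=\max_et_e(0)$. Since
$x_e^\infty-x_e^k\leq T\exp(-k/(2N))$, the test succeeds once
\begin{equation*}
k\geq2N\ln(T/\eta).
\end{equation*}
On the other hand, if $\bar\epsilon_e>x^k_e+t_e(x^k)$ for some $e$ and $k$, then
neither the limit nor any iterate passes the test, and the recursion can be
abandoned.

\section{Concluding Remarks}\label{sec:conclusion}

The three results of \cite{mwms} follow from the identity \eqref{eq:margin}. Its
monotonicity gives the intervals, the bound $|D_\Pi|\leq2N$ gives the allowable
step, and the nesting \eqref{eq:nest} gives convergence to a critical
perturbation. Ties in the initial optimum, which were excluded in \cite{mwms},
need no separate treatment.

The matching structure entered only through the bound on $|D_\Pi|$. The same
proofs therefore apply to minimizing a sum of weights over any family of subsets
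of a finite set, with $2N$ replaced by any $L\geq1$ that bounds every $|D_\Pi|$.
A closed form for $x^\infty$, raised as a question in \cite{mwms}, is not
provided by this argument.

\end{document}
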